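# The Optimal Efficiency of Informed Pooled Testing with Imprecise Quantitative Assays

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled quantitative assays are used to find the samples whose load exceeds a cutoff. Liu et al. (2020) computed the efficiencies of three such strategies and showed that the two most economical ones can lose sensitivity under multiplicative measurement error. We determine the smallest number of assays per individual over all adaptive equal-volume strategies that keep the guarantee of individual testing. The result holds for every joint distribution of load and risk score and every error bound $0<\delta\le1$. Up to absolute constant factors and a shift of the cutoff by a few error widths, the optimum in a large population is
$$\beta+\sum_{k\ge1}\frac{h_{(k)}}{\log\{(k+1)/\delta\}}.$$
Here $\beta$ is the mean load, truncated at and divided by the cutoff. The numbers $h_{(1)}\ge h_{(2)}\ge\cdots$ divide the information needed to locate the failures, given the scores, among successive doublings of the load. The bound is attained by a strategy that has exactly the diagnostic accuracy of individual testing. With exact assays, the optimum is of order $\beta$ for every load distribution, with or without a risk score.

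## 1 Introduction

Laboratories have saved assays by mixing samples since Dorfman (1943). For qualitative assays the limit of this saving is well understood. Adaptive strategies come close to the entropy of the individual statuses, also when individuals have different known risks (Li et al., 2014; Aldridge et al., 2019). HIV treatment monitoring poses a different problem. The assay reports a viral load $V\ge0$, treatment failure means $V>C$, and patients who are not failing still add virus to every pool they enter.

Liu et al. (2020) analyzed three strategies for this problem. Mini-pooling (MP) retests all members of a positive pool. MPA (May et al., 2010) subtracts individual results from the pool result until the remainder is small. Marker-assisted MPA (mMPA; Liu et al., 2017) does so in the order given by a risk score. Each refinement saves assays, but subtraction costs sensitivity when the assay is imprecise. Their analysis leads to three questions. How few assays could any strategy use? Must sensitivity be given up to get there? Which property of a risk score determines its value? For the last question they suggested Spearman's correlation, while noting that they had no analytic link between it and efficiency.

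Neighboring literatures treat parts of this model.

- Coin weighing uses exact sums and no background load (Lindström, 1971; Kim, 2012; Martinsson, 2022). Quantized and noisy counts are studied by Emad and Milenkovic (2012) and Li et al. (2026).
- With exact measurements, arbitrary real weights and no background, the prevalence is the optimal rate for recovering continuous loads (Wu and Verdú, 2010).
- Adaptive sparse recovery allows a background. The schemes of Indyk et al. (2011) and Nakos et al. (2018) use exact weighted sums and pay an iterated logarithm per large coordinate.
- Tropical group testing and related designs exploit large differences between loads by modeling a pool as its maximum (Joly and Mallein, 2020; Wang et al., 2023).

To our knowledge, no earlier work gives matching bounds for a general load distribution, even without scores or measurement error.

We make three contributions. First, we prove a lower bound for all adaptive equal-volume strategies that keep the guarantee of individual testing, with no restriction on pool sizes or overlaps. Second, we construct a strategy that matches it and reproduces the calls of individual testing. Third, we deduce how efficiency depends on assay precision, on the spread of the loads, and on the risk score.

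Several ingredients have precedents. The construction uses the repeated shrinking of a candidate set from Indyk et al. (2011), Lindström's Möbius-function designs, superposition with successive cancellation (Cover, 1972), and the tropical observation that the size of a reading identifies its source. The lower bound tracks a sum of marginal entropies, in the spirit of the dependence balance of Hekstra and Willems (1989). Everything that we use from these ideas is proved here.

Section 2 sets up the model and Section 3 describes the strategy. Section 4 states the main theorem, Section 5 treats diagnostic accuracy, and Section 6 gives examples. Section 7 discusses limitations. The main proofs are in the Appendix.

## 2 Notations and Definitions

### 2.1 Notations

Let $(V_i,S_i)$, $i=1,\dots,n$, be independent copies of $(V,S)$. The load $V\in[0,\infty)$ is unknown and the score $S$ is observed. The score may be any collection of markers, or a constant. Write $Z=\mathbf 1(V>C)$ and $p=\Pr(V>C)$.

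A pool is a set $A$ of samples mixed in equal volumes, and its load is $V(A)=\sum_{i\in A}V_i$. After multiplication by the pool size, an assay gives the *reading*
$$\widetilde V(A)=V(A)\,\varepsilon,\qquad |\log\varepsilon|\le\delta,$$
where $\delta\in[0,1]$ is known. Each assay has its own error $\varepsilon$, which may be arbitrary subject to this bound.

A strategy chooses each pool from the scores, the earlier readings and possibly a random seed. After $M$ assays it calls every sample positive or negative.

Logarithms are natural unless a base is shown. The letter $c$ denotes an absolute constant that may change between occurrences, and $\asymp$ denotes equality up to absolute constant factors.

### 2.2 Definition of a Safe Strategy

**Definition 1.** A strategy is *safe* if, for all loads, scores, seeds and errors, every sample called positive has $V_i>Ce^{-\delta}$ and every sample called negative has $V_i\le Ce^{\delta}$.

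This is the guarantee given by individual testing. MP is safe. MPA and mMPA are safe when $\delta=0$, but otherwise the error on one very large load can hide another failure.

The efficiency of a sequence of strategies, one for each $n$, is $\limsup_n\sup\mathbb E(M)/n$. The inner supremum is over the ways of generating errors. Let $\phi^*$ be the infimum of the efficiency over safe strategies.

**Proposition 2.** *On every run of a safe strategy,*
$$M\ \ge\ \#\{\text{positive calls}\}+\sum_{i\text{ called negative}}\frac{V_i}{Ce^\delta}\ \ge\ \sum_{i=1}^n\min\Big(\frac{V_i}{Ce^\delta},1\Big).$$

The proof is in Appendix A.1. The inequality is a relative of the fact that the trace of a stochastic matrix is at most its rank, which Lavi (2026) has sharpened to a bin packing bound.

### 2.3 Definition of the Efficiency Index

For a cutoff $t>0$, put
$$\beta(t)=\mathbb E\min(V/t,1),\qquad r_t(S)=\Pr(V>t\mid S),$$
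$$h_j(t)=\mathbb E\Big[\mathbf 1(2^jt<V\le2^{j+1}t)\log\frac1{r_t(S)}\Big],\qquad j=0,1,\dots$$
We call $(2^jt,2^{j+1}t]$ the $j$th *band*. Note that $\sum_jh_j(t)=\mathbb E\{r_t\log(1/r_t)\}\le1/e$.

For $\delta>0$ and a nonnegative summable sequence $g$ with decreasing rearrangement $g_{(1)}\ge g_{(2)}\ge\cdots$, define
$$\|g\|=\sum_{k\ge1}\frac{g_{(k)}}{\log\{(k+1)/\delta\}}.$$
This is the supremum of the same weighted sum over all orderings of $g$. It is therefore monotone and subadditive, and shifting the sequence does not increase it. The *efficiency index* is
$$\Phi(t)=\beta(t)+\|h(t)\|.$$

## 3 Formulation of the Pooling Strategy ITP

We call the strategy *informed tree pooling* (ITP). Let $\delta>0$, and choose units in which $Ce^{-4\delta}=1$. Put $u_i=\min(V_i,1)$, $\mu(S_i)=\mathbb E(u_i\mid S_i)$ and $\beta=\mathbb E u_i$. We assume $\beta>0$, since otherwise one assay of all samples almost surely suffices.

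### 3.1 Blocks and Steps

Give sample $i$ the height
$$D_i=\Big\lfloor\log_2\frac1{\max\{\mu(S_i),\beta\}}\Big\rfloor .$$
Group the samples of height $D$, in their original order, into *blocks* of size $2^D$. The number left over is bounded independently of $n$, and they are tested individually. Arrange each block as the leaves of a complete binary tree, and identify a node with the set of leaves below it. ITP begins by assaying every root.

A pool is *cleared* if its reading is at most $Ce^{-2\delta}=e^{2\delta}$, and its members are then called negative. When a leaf is assayed as a node, it is called positive exactly when its reading exceeds $C$. Any other node that is assayed and not cleared becomes *open*. The *band* of an open node is $\lfloor\log_2(\text{its reading})\rfloor\ge0$.

A *step of length $m$* at an open node $A$ starts from a proposed descendant $A'$. This lies $m$ levels below $A$, or is a leaf if fewer levels remain. We assay $A\setminus A'$.

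- If this pool is cleared, the step is *accepted* and $A$ is replaced by $A'$.
- Otherwise the step is *rejected* and $A$ is replaced by its two children.

The replacing nodes are then assayed. A step costs at most three assays beyond those spent on the proposal.

### 3.2 Proposals and Their Schedule

Proposals are made for many nodes at once, by two routines.

The *spread routine* (Appendix A.4) takes $2^m$ open nodes whose bands are distinct and congruent modulo 11, and makes proposals of length $m$. It pools one part from each node and uses the size of the reading to tell which part is responsible.

The *precision routine* (Appendix A.5) takes $N$ open nodes in one band and makes proposals of length $L\ge c^{-1}\log(2/\delta)$. The integers $N$ and $L$ depend only on $\delta$. Searches at different stages share an assay. When one search finishes, its contribution is subtracted from earlier readings, as in MPA, and this exposes the information needed by the next search.

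ITP runs stages $m=\max(n,L),\dots,L+1,L$ in decreasing order.

1. In a stage $m>L$, it takes steps using the spread routine for as long as $2^m$ suitable open nodes exist.
2. In stage $L$, it takes steps using the precision routine for as long as some band contains $N$ open nodes.
3. Finally, it tests the members of the remaining open nodes individually.

## 4 Optimal Test Efficiency

**Theorem 3.** *There is an absolute constant $c$ such that the following hold for every distribution of $(V,S)$, every $C>0$ and every $\delta\in(0,1]$.*

*(a) For every $n$, every safe strategy satisfies $\mathbb E(M)/n\ge c^{-1}\Phi(Ce^\delta)$ when the log errors are independent and uniform on $[-\delta,\delta]$.*

*(b) ITP is safe, and its efficiency is at most $c\,\Phi(Ce^{-4\delta})$.*

*Consequently,*
$$c^{-1}\,\Phi(Ce^{\delta})\ \le\ \phi^*\ \le\ c\,\Phi(Ce^{-4\delta}).$$

Part (a) is proved in Appendix A.2 and part (b) in Appendices A.3–A.6. The three corollaries below are proved in Appendix A.7.

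The shift of the cutoff can be dropped unless the loads accumulate near $C$.

**Corollary 4.** *Suppose that, almost surely,*
$$\Pr(Ce^{-4\delta}<V\le Ce^\delta\mid S)\le\gamma\,\Pr(Ce^\delta<V\le2Ce^\delta\mid S).\tag{1}$$
*Then $\phi^*$ and $\Phi(C)$ agree within a factor $c(1+\gamma)$.*

### 4.1 Exact Assays

**Corollary 5.** *If $\delta=0$, then $\beta(C)\le\phi^*\le c\,\beta(C)$ for every distribution of $(V,S)$. In contrast, MP and MPA use at least $\min(\sqrt p,1/4)$ assays per individual at every pool size.*

Thus, if the non-failures contribute a mean load of order $pC$, a bounded number of equal-volume assays per failure suffices. The shape of the background is irrelevant, and even a perfect score saves only a constant factor.

### 4.2 The Value of a Risk Score

**Corollary 6.** *Suppose that $\delta>0$, that (1) holds, and that $V\le2^BC$ for an integer $B\ge1$. Then*
$$\frac1{c(1+\gamma)}\Big[\beta(C)+\frac{H(Z\mid S)}{\log\{(B+1)/\delta\}}\Big]\le\phi^*\le c(1+\gamma)\Big[\beta(C)+\frac{H(Z\mid S)}{\log(2/\delta)}\Big].$$

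The conditional entropy $H(Z\mid S)$ is the expected log loss of the calibrated score. For loads in a fixed range, it determines the optimal efficiency with that score up to a constant factor.

## 5 Comparison of Diagnostic Accuracy with Individual Testing

**Proposition 7.** *ITP is safe. If the errors are independent, identically distributed and independent of the samples, then the loads and calls have the same joint distribution under ITP as under individual testing. In particular, the two have equal sensitivity, specificity and predictive values.*

*Proof.* Each sample is either called from one deciding individual assay or belongs to a cleared pool. In the second case $V_i\le Ce^{-\delta}$, so an individual assay would also have been negative. This proves safety. To couple the two methods, draw in advance the error of each sample's deciding assay and use it in both. The calls then coincide. ∎

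ITP subtracts readings only to choose proposals. A wrong proposal wastes assays but cannot change a call. By Theorem 3, the accuracy of individual testing is therefore compatible with the optimal order of efficiency.

## 6 Illustrations

With probability $1-p$, let $V$ be uniform on $[0,pC/100]$. With probability $p$, let $\log_2\{V/(3C)\}$ be uniform on $[0,B]$, where $B\ge1$. Then (1) holds with $\gamma=0$, and $\beta(C)\asymp p$.

*Example I: Precision and spread.* Without a score, Corollary 4 gives
$$\phi^*\asymp p+\frac{p\log(1/p)}{\log(2B/\delta)}.$$
For fixed $B$ and $\delta$, a quantitative assay improves on the qualitative rate $p\log(1/p)$ by only a constant factor. A bounded number of assays per failure is possible exactly when $B/\delta$ grows at least as a power of $1/p$.

*Example II: Spearman's correlation.* Fix $B=1$ and $\delta$, and let $p\to0$. Let $U$ be the quantile of $V$.

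Let $S^{(a)}$ equal $U$ when $U\le1-\sqrt p$, and be an independent uniform draw from $(1-\sqrt p,1)$ otherwise. Its Spearman correlation with $V$ tends to 1. Every failure has predicted risk $\sqrt p$, so $\phi^*\asymp p\log(1/p)$, the same order as with no score.

Let $S^{(b)}$ equal $Z$ plus an independent uniform draw from $(0,1)$. Its Spearman correlation is $3p(1-p)$, which tends to 0, and yet $\phi^*\asymp p$. Rank correlation can therefore prefer a score that is worse by an unbounded factor.

## 7 Discussion

Theorem 3 separates the cost of pooled testing into two parts. The term $\beta$ pays for certifying the calls, and no marker or improvement in precision removes it. The term $\|h\|$ pays for locating the failures. A score reduces the information that must be acquired, while precision and spread increase the information carried by one assay.

The result describes a fundamental limit, and ITP is not proposed as a laboratory protocol. Its constants are very large, and the precision routine differs from halving only for extremely small $\delta$. The upper bound is asymptotic in $n$, uses many sequential assays and many aliquots of a sample, and assumes that $\mu$ is known. The model has no detection limit. Errors are bounded, so untruncated lognormal errors would require a probabilistic version of Definition 1. Sharp constants and the effect of limiting the number of stages are not determined here.

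## References

Aldridge, M., Johnson, O., and Scarlett, J. (2019). Group testing: An information theory perspective. arXiv:1902.06002.

Cover, T. (1972). Broadcast channels. *IEEE Transactions on Information Theory*, 18.

Dorfman, R. (1943). The detection of defective members of large populations. *Annals of Mathematical Statistics*, 14.

Emad, A., and Milenkovic, O. (2012). Semi-quantitative group testing. arXiv:1202.2887.

Hekstra, A., and Willems, F. (1989). Dependence balance bounds for single-output two-way channels. *IEEE Transactions on Information Theory*, 35.

Indyk, P., Price, E., and Woodruff, D. (2011). On the power of adaptivity in sparse recovery. arXiv:1110.3850.

Joly, E., and Mallein, B. (2020). A tractable non-adaptative group testing method for non-binary measurements. arXiv:2012.09096.

Kim, J. H. (2012). Finding weighted graphs by combinatorial search. arXiv:1201.3793.

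Lavi, Y. (2026). Vector packing and sharp bounds for matrices of bounded rank. arXiv:2612.02539.

Li, T., Chan, C. L., Huang, W., Kaced, T., and Jaggi, S. (2014). Group testing with prior statistics. *IEEE International Symposium on Information Theory*.

Li, T., Sangwan, N., Li, X., and Mazumdar, A. (2026). The noisy quantitative group testing problem. arXiv:2601.11797.

Lindström, B. (1971). On Möbius functions and a problem in combinatorial number theory. *Canadian Mathematical Bulletin*, 14.

Liu, T., et al. (2017). Improved HIV-1 viral load monitoring capacity using pooled testing with marker-assisted deconvolution. *JAIDS*, 75.

Liu, T., Hogan, J. W., Su, W., Xu, Y., Daniels, M. J., and Kantor, R. (2020). Informed pooled testing with quantitative assays. arXiv:2011.00404.

Martinsson, A. (2022). Optimal schemes for combinatorial query problems with integer feedback. arXiv:2203.09496.

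May, S., Gamst, A., Haubrich, R., Benson, C., and Smith, D. M. (2010). Pooled nucleic acid testing to identify antiretroviral treatment failure during HIV infection. *JAIDS*, 53.

Nakos, V., Shi, X., Woodruff, D., and Zhang, H. (2018). Improved algorithms for adaptive compressed sensing. arXiv:1804.09673.

Wang, H.-P., Gabrys, R., and Vardy, A. (2023). Tropical group testing. *IEEE Transactions on Information Theory*, 69.

Wu, Y., and Verdú, S. (2010). Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Transactions on Information Theory*, 56.

## A Appendix

### A.1 Proof of Proposition 2

Fix the scores, seed and errors of the run. Let $P$ be the polyhedron of vectors $v\ge0$ that give each of the $M$ assayed pools its true load. Every $v\in P$ produces the same run. By safety, $v_i>0$ for each positive call and $v_i\le Ce^\delta$ for each negative call.

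The sum of $v_i$ over the negative calls is therefore bounded on $P$. It attains its maximum at a basic feasible solution, which has at most $M$ nonzero coordinates. These include all the positive calls, so the maximum is at most $Ce^\delta(M-\#\{\text{positive calls}\})$. The true load vector belongs to $P$, which proves the claim. ∎

### A.2 Proof of Theorem 3(a)

In this subsection choose units in which $Ce^\delta=1$, and write $r=r_1$ and $h_j=h_j(1)$. We may assume $\mathbb E M<\infty$.

**Lemma 8.** *Let $\mathcal J$ be a set of at most $k$ bands, where $k\ge2$, and let $p_{\mathcal J}$ be their total probability. Say that $\mathcal J$ dominates a pool if the samples in these bands carry more than half of its load. Let $W_{\mathcal J}$ be the number of assays on pools that $\mathcal J$ dominates. Then*
$$n\sum_{j\in\mathcal J}h_j\le c\big\{\mathbb E(M)\log(2/\delta)+(\mathbb EW_{\mathcal J}+np_{\mathcal J})\log k\big\}.$$

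*Proof.* **Side information.** Let $X_i$ be the band of $V_i$ if that band is in $\mathcal J$, and let $X_i=*$ otherwise. Put $I_i=\mathbf 1(X_i\ne*)$.

If $I_i=0$, set $V_i^0=V_i$. If $I_i=1$, draw $V_i^0$ independently from the law of $V$ given $S=S_i$ and $V\le1$, taking $V_i^0=0$ when $r(S_i)=1$. Thus $V_i^0\le V_i$.

Let $\mathcal F_0$ be generated by the scores, the $V_i^0$ and the seed. The samples are independent given $\mathcal F_0$. Write $r_{\mathcal J}(S_i)=\Pr(I_i=1\mid S_i)$. When $V_i^0\le1$ and $r(S_i)<1$,
$$\Pr(I_i=1\mid\mathcal F_0)=\frac{r_{\mathcal J}(S_i)}{r_{\mathcal J}(S_i)+1-r(S_i)}\le r(S_i).$$
The bound by $r(S_i)$ is trivial in the other cases. Hence
$$H_0:=H(I_1,\dots,I_n\mid\mathcal F_0)=\sum_iH(I_i\mid\mathcal F_0)\ge n\sum_{j\in\mathcal J}h_j.\tag{2}$$

**An enlarged record.** If the $t$th assay is on the pool $A$, append to its reading a message $G_t$ containing:

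- the value $Q=\lfloor\delta^{-1}\log V(A)\rfloor$, with $Q=-\infty$ if $V(A)=0$;
- whether $\mathcal J$ dominates $A$;
- if it does, the band $j\in\mathcal J$ carrying the most load in $A$, and $a=\lfloor\log_2N_j\rfloor$, where $N_j=\#\{i\in A:X_i=j\}$.

Let $\mathcal F_t$ be generated by $\mathcal F_0$ and the first $t$ readings and messages. Nothing is added after the strategy stops. Define
$$\kappa_t=\sum_i\mathrm{KL}\{\mathrm{law}(X_i\mid\mathcal F_t)\,\|\,\mathrm{law}(X_i\mid\mathcal F_{t-1})\}.$$
The chain rule, applied to each sample separately, gives
$$\sum_t\mathbb E\kappa_t\le\sum_iH(X_i\mid\mathcal F_0)\le H_0+np_{\mathcal J}\log k.\tag{3}$$

**The entropy of a message.** The value $V^0(A)$ is known from $\mathcal F_{t-1}$. If $\mathcal J$ does not dominate $A$, then $V^0(A)\le V(A)\le2V^0(A)$, so $Q$ has at most $3/\delta$ possible values. If it does, then $2^{j+a}\le V(A)\le8k\,2^{j+a}$, so $Q$ has at most $3k/\delta$ possible values given $j$ and $a$.

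It remains to describe $a$, whose range grows with the pool size. For the reported band $j$, let $\nu$ and $\nu'$ be the conditional means of $N_j$ given $\mathcal F_{t-1}$ and $\mathcal F_t$. Then $2^a\le\nu'<2^{a+1}$. Relative entropy is at least squared Hellinger distance. Together with the triangle inequality in $\ell^2$, this gives
$$\kappa_t\ge\sum_{i\in A}\Big\{\sqrt{\Pr(X_i=j\mid\mathcal F_t)}-\sqrt{\Pr(X_i=j\mid\mathcal F_{t-1})}\Big\}^2\ge(\sqrt{\nu'}-\sqrt\nu)^2.$$
Put $a_0=\lfloor\log_2\max(\nu,1)\rfloor$, which is determined by $\mathcal F_{t-1}$ and $j$. Since $|\log x-\log y|\le2|\sqrt x-\sqrt y|$ for $x,y\ge1$,
$$|a-a_0|\le1+3\sqrt{\kappa_t}\le4+\kappa_t.$$

Now assign weight $1/2$ to each value of the dominance indicator, $1/k$ to each band, $e^{-|a-a_0|/2}/5$ to each $a$, and equal weights to the possible values of $Q$. This defines a subprobability on messages that is determined by $\mathcal F_{t-1}$. Entropy is at most cross-entropy, so
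$$H(G_t\mid\mathcal F_{t-1})\le c\log(2/\delta)\Pr(M\ge t)+2\log k\,\Pr(\mathcal J\text{ dominates at time }t)+\tfrac12\mathbb E\kappa_t.\tag{4}$$

**Summation.** Given $G_t$, the reading is either known to be zero or has its logarithm in a known interval of length $3\delta$. Given the loads as well, that logarithm is uniform on an interval of length $2\delta$. The reading therefore adds at most $\log(3/2)$ to the information about the loads.

At the end, every sample with $I_i=1$ has been called positive. By Proposition 2 there are at most $M$ positive calls, so the remaining entropy of $(I_i)$ is at most $\mathbb E(M)\log2$. Summing (4) and using (3),
$$H_0\le c\,\mathbb E(M)\log(2/\delta)+2\,\mathbb E(W_{\mathcal J})\log k+\tfrac12(H_0+np_{\mathcal J}\log k).$$
Rearranging and applying (2) proves the lemma. ∎

To prove Theorem 3(a), rank the bands with $h_j>0$ by decreasing $h_j$. Put $k_{-1}=0$ and $k_m=\lceil(2/\delta)^{2^m}\rceil$ for $m\ge0$. Let $\mathcal J_m$ consist of the bands with ranks in $(k_{m-1},k_m]$. For a rank $k$ in this range,
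$$\log\{(k+1)/\delta\}\ge2^{m-1}\log(2/\delta),\qquad \log k_m\le2^{m+1}\log(2/\delta).$$
Lemma 8 gives
$$n\|h\|\le c\sum_{m\ge0}\big(2^{-m}\mathbb EM+\mathbb EW_{\mathcal J_m}+np_{\mathcal J_m}\big).$$
At most one of the disjoint sets $\mathcal J_m$ dominates a given pool, so $\sum_mW_{\mathcal J_m}\le M$. Proposition 2 gives $n\sum_mp_{\mathcal J_m}\le n\beta(1)\le\mathbb EM$. Hence $n\Phi(1)\le c\,\mathbb EM$. ∎

### A.3 Background Load in a Block

We return to the units of Section 3. A pool with load at most $e^\delta$ is always cleared, so an open node has load greater than $e^\delta$.

The *leader* of a node $A$ is its sample of largest load, with ties broken by index. Let $\rho(A)$ be the total load of its other samples. Call $A$ *pure* if $\rho(A)\le4^{-10}$. A step at a pure node is accepted whenever the proposal contains the leader.

Put $u(A)=\sum_{i\in A}u_i$, and let $\Gamma(A)$ be the sum of $u_iu_{i'}$ over ordered pairs of distinct samples in $A$. Since $\Gamma(A)\ge u(A)\{u(A)-\max_{i\in A}u_i\}$,
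$$\Gamma(A)\ge\min\{\rho(A),1\}^2,\qquad u(A)\le1+\Gamma(A).\tag{5}$$

**Lemma 9.** *The expected number of blocks is at most $4n\beta$. Given the scores, each block has the following properties.*

*(i) The sum of $\Gamma(A)$ over its nodes has expectation at most 2.*

*(ii) For $0<\eta\le1$ and $d_0\ge0$, the expected number of its nodes with depth at least $d_0$ and $\rho(A)>\eta$ is at most $2^{1-d_0}\eta^{-2}$.*

*Proof.* There are at most $\sum_i2^{-D_i}\le2\sum_i\{\mu(S_i)+\beta\}$ blocks. In a block of height $D$, the $u_i$ are conditionally independent with means at most $2^{-D}$. Each of the $2^d$ nodes at depth $d$ therefore has $\mathbb E\,\Gamma(A)\le4^{-d}$. Summing over $d$ gives (i). Markov's inequality and (5) give (ii). ∎

### A.4 The Spread Routine

**Lemma 10.** *Let $A_1,\dots,A_q$, with $q=2^m$, be open nodes whose bands are distinct and congruent modulo 11. Proposals of length $m$ can be found with at most $6\sum_g\{1+\Gamma(A_g)\}$ assays, in such a way that the step at every pure node is accepted.*

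*Proof.* Let $y_g>1$ be the recorded reading of $A_g$. Any two of these differ by a factor greater than $32^2$. The possible proposals divide each node into at most $q$ parts, which are examined in a fixed order. Initially all nodes are active.

In one iteration, assay the union of the current parts of the active nodes, obtaining $y$. Treat each active node as follows.

- If $y<y_g/32$, discard its current part.
- If $y_g/32\le y\le32y_g$, assay its current part alone. If that reading is at least $y_g/32$, propose the part and deactivate the node. Otherwise discard the part.
- If $y>32y_g$, do nothing.

A node that runs out of parts is deactivated and later given an arbitrary proposal. Discarding affects only this search and makes no call. At most one node falls in the second case, so an iteration uses at most two assays.

Suppose $A_g$ is pure. Its leader has load at least $V(A_g)/2$, so any pool containing the leader reads at least $y_g/(2e^2)>y_g/32$. The leader's part is therefore never discarded. Any other part, assayed alone, reads at most $4^{-10}e<y_g/32$ and is never proposed.

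It remains to count iterations. At most $q$ of them produce a proposal, and in at most $q$ of them every active node discards a part. In any other iteration some nodes fall in the third case, and all other active nodes discard. Let $y_*$ be the largest recorded reading of a node in the third case. These nodes have total load at most $2ey_*$, whereas the pool has load greater than $32y_*/e$. The discarded parts thus have total load greater than 1, and their $u_i$ sum to at least 1.

There are consequently at most $2q+\sum_gu(A_g)$ iterations. Now apply (5). ∎

### A.5 The Precision Routine

We first obtain weighted sums from equal-volume pools. The construction uses the top layer of a Lindström design.

**Lemma 11.** *Let $w\ge1$ and $\Lambda=\binom{3w}{w}$. Consider $\Lambda$ weighted sums of loads over disjoint sets of samples, with integer weights in $[0,2^{w-1}]$. There are at most $2\Lambda$ equal-volume pools, made from these samples, such that each sum is a combination of $2^w$ pool loads with coefficients $\pm1$.*

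*Proof.* Index the sums by the $w$-subsets $R$ of $\{1,\dots,3w\}$, and the pools $P_X$ by the subsets $X$ of size at most $w$. Since $\binom{3w}{j-1}\le\frac12\binom{3w}{j}$ for $j\le w$, there are at most $2\Lambda$ pools.

Suppose sample $i$ has weight $\omega_i$ in the sum indexed by $R_i$. Choose a family of $\omega_i$ subsets $Y\subseteq R_i$ with $|R_i\setminus Y|$ even. Put $i$ in $P_X$ exactly when $X\cap R_i$ belongs to this family. Empty pools have load zero and need no assay.

In $\sum_{X\subseteq R}(-1)^{|R\setminus X|}V(P_X)$, the coefficient of $V_i$ is $\omega_i$ if $R=R_i$. If $R\ne R_i$, toggling an element of $R\setminus R_i$ cancels the terms in pairs, and the coefficient is zero. ∎

Put
$$q_l=4^{2^l},\qquad b_l=21\log_2(q_l/4),\qquad l=0,1,\dots$$
Call a node *$l$-clean* if every node $b_l$ levels below it has $\rho\le q_l^{-10}$. Thus 0-clean means pure.

If $\delta>q_1^{-30}$, set $J=0$ and $L=N=1$. Otherwise let $J\ge1$ be the largest integer with $\delta\le q_J^{-30}$, and set
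$$L=b_J,\qquad w=5\log_2q_J,\qquad\Lambda=\binom{3w}{w},\qquad N=2^J\Lambda.$$
In both cases $\delta>q_J^{-60}$, so $L\ge c^{-1}\log(2/\delta)$.

**Lemma 12.** *Given $N$ open nodes in one band, proposals of length $L$ can be found with at most $180N$ assays. If $U_l$ of the nodes are not $l$-clean, then at most $4\sum_{l=0}^J3^lU_l$ of the steps are rejected.*

*Proof.* If $J=0$, assay the two children and propose the one with the larger reading. At a pure node this child contains the leader. Assume from now on that $J\ge1$.

**Notation.** Let $j\ge0$ be the common band, and put $x_i=V_i/2^j\le V_i$. Every node in the batch has $x$-load in $[1/2,3]$.

For a sample $i$ in one of these nodes, encode the path to $i$ between relative depths $b_l$ and $b_{l+1}$ as a label $a_l(i)\in\{0,\dots,q_l-1\}^{21}$. Paths are padded with zeros below the leaves. For a set $A$, define the 22-dimensional vector
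$$m_l(A)=\sum_{i\in A}x_i\,(1,a_l(i)).$$
All errors in vectors are measured in the maximum norm.

Divide the batch into $\Lambda$ *lanes* of $2^J$ nodes, and number the nodes of a lane $g=1,\dots,2^J$. For each $g$ we construct sets $A_0(g)\supseteq\cdots\supseteq A_J(g)$, where $A_0(g)$ is the node itself. Given an estimate $(\sigma,\xi)$ of $m_l(A_l(g))$, set
$$A_{l+1}(g)=\{i\in A_l(g):a_l(i)=\mathrm{round}(\xi/\sigma)\}\quad\text{if }\sigma\ge1/q_l,\tag{6}$$
and set $A_{l+1}(g)=\varnothing$ otherwise. The proposal is $A_J(g)$, or is arbitrary if this set is empty. Indices $g$ outside the lane contribute zero to all sums below.

**The measurements.** Put $\tau_l=2^{J-1-l}-1$ for $0\le l<J$. At each time $t=1-\tau_0,\dots,2^J$, first measure the two vectors
$$Y_{t,\pi}=\sum_{\substack{0\le l<J\\ l\equiv\pi\ (\mathrm{mod}\ 2)}}q_l^8\,m_l(A_l(t+\tau_l)),\qquad\pi=0,1.$$
Then, if $t\ge1$, measure the $x$-load of $A_J(t)$, obtaining $\alpha_t$. For $l<J$ put $\widehat m_l(t)=\alpha_t(1,a_l(i))$, where $i$ is any member of $A_J(t)$. If that set is empty, put $\widehat m_l(t)=0$.

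The estimate used in (6) is
$$(\sigma,\xi)=q_l^{-8}\Big\{\widetilde Y_{t,\pi}-\sum_{\substack{l<l'<J\\ l'\equiv l\ (\mathrm{mod}\ 2)}}q_{l'}^8\,\widehat m_{l'}(t+\tau_{l'})\Big\},\tag{7}$$
where $t=g-\tau_l$, $\pi$ is the parity of $l$, and the tilde denotes the measured value.

These instructions can be carried out in order. For $l=J-1$, (7) involves no subtraction, so $A_J(t)$ is available at time $t$. For $l<J-1$, it uses only quantities obtained by time $g-\tau_l+\tau_{l+1}=g-\tau_{l+1}-1$. The set $A_{l+1}(g)$ is first needed one time unit later.

**Cost and measurement error.** At each time a lane needs at most 45 weighted sums. Their weights are integers no larger than $q_{J-1}^9\le2^{w-1}$. Run the lanes simultaneously and apply Lemma 11. There are at most $2^{J+1}$ times, so the total is at most $45\cdot2^{J+1}\cdot2\Lambda=180N$ assays.

Each pool has $x$-load at most $3J\Lambda$, and $e^\delta-1\le2\delta$. Since $\Lambda\le2^{3w}=q_J^{15}$, each weighted sum is obtained with error at most
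$$2^w\cdot2\delta\cdot3J\Lambda\le6J\delta q_J^{20}\le q_J^{-9}.\tag{8}$$

**Following a leader.** Call $g$ *sound at level $l<J$* if it is $l$-clean and (7) is within $2q_l^{-5}$ of $m_l(A_l(g))$. Call it sound at level $J$ if it is $J$-clean.

*Claim. Suppose $g$ is sound at levels $l,\dots,J$, where $l<J$, and that either $l=0$ or $A_{l+1}(g)\ne\varnothing$. Then the leader $i$ of $A_l(g)$ belongs to $A_J(g)$.*

In either case $\sigma\ge1/q_l$ at level $l$. For $l=0$ this holds because the node has $x$-load at least $1/2$. By soundness, $(\sigma,\xi)$ is within $2q_l^{-5}+q_l^{-9}\le q_l^{-3}$ of $x_i(1,a_l(i))$. Hence
$$\|\xi/\sigma-a_l(i)\|_\infty\le q_l\cdot q_l^{-3}/\sigma\le1/4,$$
so $i\in A_{l+1}(g)$. If $l+1<J$, the next value of $\sigma$ is at least $q_l^{-1}-q_l^{-3}-q_{l+1}^{-3}\ge q_{l+1}^{-1}$. The claim follows by induction.

In particular, the step at a node that is sound at every level is accepted.

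The claim also controls the subtracted terms. If $1\le l'<J$ and $g'$ is sound at levels $l'-1,\dots,J$, then
$$\|\widehat m_{l'}(g')-m_{l'}(A_{l'}(g'))\|_\infty\le2q_{l'}^{-9}.\tag{9}$$
Indeed, both vectors vanish if $A_{l'}(g')$ is empty. Otherwise the claim, applied at level $l'-1$, shows that $A_{l'}(g')$ and $A_J(g')$ have the same leader $i$. Then $m_{l'}(A_{l'}(g'))$ is within $q_{l'}^{-9}$ of $x_i(1,a_{l'}(i))$. By (8) and $J$-cleanness, $|\alpha_{g'}-x_i|\le2q_J^{-9}\le2q_{l'}^{-18}$. These two bounds give (9).

**Counting unsound nodes.** Consider the estimate (7) for $g$ at level $l$. Suppose that every node subtracted in it satisfies (9). The error inside the braces then has three parts:

- the lower levels contribute at most $3\sum_{l'\le l-2}q_{l'}^9\le q_l^3$;
- the higher levels leave at most $\sum_{l'\ge l+2}2/q_{l'}\le1$ after subtraction;
- the measurement error is at most 1, by (8).

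The estimate is thus within $(q_l^3+2)q_l^{-8}\le2q_l^{-5}$ of its target.

It follows that if $g$ is $l$-clean but unsound at level $l$, then for some $l'\ge l+2$ the node $g'=g-\tau_l+\tau_{l'}$ is unsound at a level $k\ge l'-1$. Given $g'$, $k$ and $l$, there are at most $k-l$ choices of $l'$, and each determines $g$. Writing $E_l$ for the number of nodes in the batch that are unsound at level $l$, we get
$$E_l\le U_l+\sum_{k>l}(k-l)E_k.$$
Multiply by $3^l$ and sum over $l$. Since $\sum_{d\ge1}d\,3^{-d}=3/4$, we obtain $\sum_l3^lE_l\le4\sum_l3^lU_l$. The number of rejected steps is at most $\sum_lE_l$. ∎

### A.6 Proof of Theorem 3(b)

Safety was shown in Proposition 7. All counts below are bounded by quantities that depend only on the loads and scores, so the argument covers every way of generating errors.

Each node undergoes at most one step. By Lemmas 9, 10 and 12, the expected number of assays before the final individual tests is at most
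$$c\,n\beta+c\,\mathbb E(\text{number of steps})+O(1).$$

The final individual tests cost $o(n)$ in expectation. To see this, note that block sizes are bounded and that fewer than $N$ open nodes remain in each band. For fixed $j_0$, the bands below $j_0$ therefore contribute $O(1)$. Every other remaining sample belongs to a block with load at least $2^{j_0}/e$. The expected fraction of such samples tends to zero as $j_0\to\infty$, uniformly in $n$.

Every step is of at least one of the following four kinds.

**1. Steps at impure nodes.** By Lemma 9(ii), their expected number is at most $cn\beta$.

**2. Rejected steps at pure nodes.** By Lemma 10 these occur only in the precision routine. A node that is not $l$-clean has a descendant exactly $b_l$ levels below it with $\rho>q_l^{-10}$, and this descendant determines the node. By Lemma 9(ii), a block contains on average at most
$$2^{1-b_l}q_l^{20}=2\cdot4^{21}/q_l$$
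such nodes. Since $\sum_l3^l/q_l<\infty$, Lemma 12 bounds the expected number of these steps by $cn\beta$.

**3. Accepted steps at pure nodes whose leader has load at most 1.** Such a node has $\rho>e^\delta-1\ge\delta$. By Lemma 9(ii), a block contains on average at most two of them at depth $2\log_2(1/\delta)$ or more.

Charge each shallower step to the leader of its node, whose load exceeds $1/2$. Successive accepted steps at nodes containing a given sample are at least $L$ levels apart. Each sample is thus charged at most $1+2\log_2(1/\delta)/L\le c$ times. The expected number of samples with load above $1/2$ is at most $2n\beta$. The expected total is again at most $cn\beta$.

**4. Accepted steps at nodes containing a load above 1.** Call a sample *high* if $V_i>1$. Let $\Psi$ be the sum, over the high samples in open nodes, of the heights of those nodes. It never increases. A step of this kind and of length $m$ either lowers $\Psi$ by at least $m$ or permanently removes a high sample from the open nodes. On average there are at most $n\beta$ removals.

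Let $\Psi_m$ be the value of $\Psi$ at the start of stage $m$. Use the initial value for all $m$ above the first stage, and put $\Psi_{L-1}=0$. The number of steps of this kind without a removal is at most
$$\sum_{m\ge L}\frac{\Psi_m-\Psi_{m-1}}m=\sum_{m\ge L}\frac{\Psi_m}{m(m+1)}.\tag{10}$$

We next bound the contribution of one band to $\Psi$. For a high sample $i$ in a block, define $j_i$ by $2^{j_i}<V_i\le2^{j_i+1}$, and let $K_i$ be the sum of the $u_{i'}$ over its block.

Suppose an open node $A$ in band $j$ has the high sample $i$ as its leader. Then $A$ contains at most $K_i$ high samples, and $V_i\le V(A)\le V_iK_i$. Allowing for the error in its reading gives $1/4\le2^{j-j_i}\le6K_i$. At all times, band $j$ therefore contributes to $\Psi$ at most
$$\widehat g_j=\sum_{i\text{ high}}D_iK_i\,\mathbf 1(1/4\le2^{j-j_i}\le6K_i).$$

When stage $m$ begins, no residue class modulo 11 contains $2^{m+1}$ occupied bands. Hence $\Psi_m$ is at most the sum of the $22\cdot2^m$ largest terms of $\widehat g$. The $k$th largest term receives total weight at most
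$$\frac1{\max\{L,\log_2(k/22)\}}\le\frac c{\log\{(k+1)/\delta\}}$$
in (10). Thus (10) is at most $c\|\widehat g\|$.

It remains to compare $\widehat g$ with $h=h(1)$. Given the scores and $V_i>1$, the variable $K_i-1$ is a sum of independent variables in $[0,1]$ with total mean at most 1. So $K_i$ has conditional second moment at most 5, and $K_i\mathbf 1(6K_i\ge2^a)$ has conditional mean at most $30\cdot2^{-a}$. Also $D_i\le\log_2\{1/r_1(S_i)\}$, because $\mu\ge r_1$. Taking $h_j=0$ for $j<0$, we obtain
$$\frac{\mathbb E\,\widehat g_j}n\le g_j:=\frac{30}{\log2}\sum_{a\ge-2}2^{-a}h_{j-a}.$$
The sequence $g$ is summable, and $\|g\|\le c\|h\|$ by subadditivity.

There are finitely many block sizes. Given the heights $D_i$, blocks of one size are independent and identically distributed, and they make bounded contributions to $\widehat g_j$. By the law of large numbers, $\widehat g_j/n$ converges in $L^1$ to a constant no larger than $g_j$. Dominated convergence over $j$ then gives $\sum_j\mathbb E(\widehat g_j/n-g_j)_+\to0$. Since $\|\cdot\|$ is at most the $\ell^1$ norm divided by $\log 2$,
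$$\limsup_n\mathbb E\|\widehat g\|/n\le\|g\|\le c\|h\|.$$

Adding the four counts shows that the efficiency of ITP is at most $c(\beta+\|h\|)$. In the original units this is $c\,\Phi(Ce^{-4\delta})$. ∎

### A.7 Proofs of the Corollaries

*Corollary 4.* Let $Ce^{-4\delta}\le t\le t'\le Ce^\delta$. Then $\beta(t)\le e^5\beta(t')$ and $\log(1/r_t)\le\log(1/r_{t'})$.

Above $t'$, each band for $t$ is covered by two consecutive bands for $t'$, with a fixed shift of index. Loads above $t'$ therefore contribute at most $2\|h(t')\|$ to $\|h(t)\|$. The interval $(Ce^\delta,2Ce^\delta]$ is also covered by two bands for $t'$. By (1), loads in $(t,t']$ thus contribute at most $2\gamma h_{(1)}(t')/\log(2/\delta)\le2\gamma\|h(t')\|$.

Hence $\Phi(t)\le c(1+\gamma)\Phi(t')$. Apply this to the pairs $(Ce^{-4\delta},C)$ and $(C,Ce^\delta)$, and use Theorem 3. ∎

*Corollary 5.* The lower bound is Proposition 2. For the upper bound, run ITP with a parameter $\delta'>0$ on exact assays. Its calls are then exact, and its efficiency is at most $c\{e^{4\delta'}\beta(C)+1/\log(2/\delta')\}$. Let $\delta'\to0$.

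MPA with pool size $K\ge2$ has efficiency $K^{-1}\{1+\sum_{m=2}^K\Pr(V_1+\dots+V_m>C)\}$, and MP uses at least as many assays (Liu et al., 2020). The $m$th probability is at least
$$1-(1-p)^m\ge\frac m{2K}\min(Kp,1).$$
The efficiency is therefore at least $1/K+\min(Kp,1)/4\ge\min(\sqrt p,1/4)$. The case $K=1$ is immediate. ∎

*Corollary 6.* At most $B$ of the $h_j(C)$ are nonzero. So $\|h(C)\|$ lies between their sum divided by $\log\{(B+1)/\delta\}$ and their sum divided by $\log(2/\delta)$. Moreover,
$$0\le H(Z\mid S)-\sum_jh_j(C)=\mathbb E\Big\{(1-r_C)\log\frac1{1-r_C}\Big\}\le p\le\beta(C).$$
The result follows from Corollary 4. ∎
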